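# The Price of Wald's Test in Minimax Robust Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust sequential tests commonly add up one score per observation and compare the sum with two constant thresholds. The worst-case expected number of samples of the best such test is compared with that of an unrestricted sequential test, for i.i.d. observations on a finite alphabet and vanishing error probabilities. The hypotheses follow the composite model of Gül and Zoubir, in which relative entropy balls are contaminated by fractions $\eta_0,\eta_1$ of outliers. If the nominal log-likelihood ratio is bounded in magnitude by $L$, the largest possible loss factor is shown to be
$$\sqrt{1+\min\{L,\,|\ln(\eta_0/\eta_1)|\}}$$
up to absolute constants. The lower bound comes from an example on four letters with arbitrarily small robustness parameters, and it applies to every score. For relative entropy balls alone, the loss is bounded by an absolute constant, although it exceeds one whenever the nominal likelihood ratio takes at least three values. For outliers alone there is known to be no loss. The combination of the two models therefore creates an unbounded loss which neither has separately.

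## I. Introduction

A sequential detector collects observations until they suffice for a reliable decision. When both distributions are known, Wald's sequential probability ratio test (SPRT) minimizes the expected number of samples under the two hypotheses at once [2], [3]. It is also simple, since it stores one sum and watches two fixed thresholds. When the distributions are known only approximately, it is natural to keep this structure and to replace the log-likelihood ratio by a robust score.

Two kinds of uncertainty have received most attention. For outliers, Huber's clipped likelihood ratio gives an SPRT which is asymptotically minimax for both the error probabilities and the expected number of samples [4], [5]. For modeling errors, Dabak and Johnson [6] and Levy [7] used Kullback–Leibler (KL) balls. Gül and Zoubir [1] extended Levy's solution, merged the two kinds of uncertainty into a composite model, and examined the resulting SPRTs. They found that neither of their two scores for KL balls is robust in both respects. This leaves open whether a better score exists, and how much must be lost if it does not.

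Later work has largely abandoned either the single sum or the two-sided requirement. Fauß, Zoubir and Poor [8] gave sufficient conditions for exact minimax optimality, with data-dependent least favorable distributions. Modak, Bakshi, Dey and Prabhakaran [9] showed that, for closed convex classes with a common support, a test with two different sums attains both optimal exponents. The best score for a single direction is the log-likelihood ratio of a pair of minimum divergence [10], [11], and Gül [12] derived its form for KL balls. Contamination of composite hypotheses is treated for one-sided tests in [13], and the exponents of a mismatched SPRT are studied in [14]. The pair of minimum Hellinger distance gives one score that is valid in both directions [15], [16]. A standard comparison of divergences bounds its loss by $O(1+L)$. The loss of the best single score does not appear to have been determined.

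In this paper that loss, denoted by $\Pi$, is determined up to absolute constants in the worst case over the composite model on finite alphabets. There are three results.

1. For KL balls, $\Pi$ is bounded by an absolute constant, and $\Pi>1$ if the nominal likelihood ratio takes at least three values.
2. For the composite model, $\Pi$ can be of order $\sqrt L$. Hence no redesign of the score makes the sequential tests of [1] optimal within a uniform factor.
3. The order $\sqrt L$ cannot be exceeded, and a large loss requires very unequal contamination levels.

The score and the thresholds may depend on the target error probability, but not on time. The absolute constants have not been optimized, and those in the upper bounds are large.

The paper is organized as follows. Section II reduces the problem to inequalities for one observation. Section III treats KL balls. Section IV contains the example and the matching upper bound for the composite model, and Section V concludes the paper.

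## II. Robust Sequential Tests with a Single Score

Let $\Omega$ be a finite set and let $\Xi$ be the set of probability mass functions on it. Write $D(q,p)=\sum q\ln(q/p)$ and $H^2(p,q)=1-\sum\sqrt{pq}$. It will be used that $H$ is a metric, that $2H^2\le D$, and that $H^2(g,(1-\eta)g+\eta\nu)\le\eta$. Gibbs' inequality refers to
$$\mathrm E_gV\le D(g,f)+\ln\mathrm E_fe^V .$$

Given strictly positive nominal distributions $f_0,f_1$, radii $\varepsilon_j>0$ and contamination levels $0\le\eta_j<1$, the uncertainty classes of [1] are
$$\mathcal G_j=\{g\in\Xi:D(g,f_j)\le\varepsilon_j\},\qquad
\mathcal F_j=\{(1-\eta_j)g+\eta_j\nu:\ g\in\mathcal G_j,\ \nu\in\Xi\}.\tag{1}$$
It is assumed that $\mathcal F_0\cap\mathcal F_1=\emptyset$. Under $\mathcal H_j$, the observations $Y_1,Y_2,\dots$ are i.i.d. with an unknown distribution in $\mathcal F_j$. Put
$$L=\max_\Omega|\ln(f_1/f_0)|,\qquad \ell=|\ln(\eta_0/\eta_1)|,\tag{2}$$
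where $\ell=0$ if both levels vanish and $\ell=\infty$ if exactly one does. With minima over $p\in\mathcal F_0$ and $q\in\mathcal F_1$, define the positive numbers
$$K_0=\min D(p,q),\qquad K_1=\min D(q,p),\qquad h=\min H^2(p,q).\tag{3}$$

A sequential test with stopping time $N$ has *level* $\alpha$ if its error probability is at most $\alpha$ throughout $\mathcal F_0\cup\mathcal F_1$. For $\alpha<1/2$, Wald's lower bound [2], applied to the minimizing pairs, gives
$$K_j\sup_{g\in\mathcal F_j}\mathrm E_gN\ge(1-2\alpha)\ln\frac{1-\alpha}{\alpha},\qquad j\in\{0,1\}.$$
Both bounds are attained simultaneously to first order as $\alpha\to0$; see Remark II.1.

A *Wald test* is specified by a nonzero score $\psi:\Omega\to\mathbb R$ and thresholds $a_0,a_1>0$. It stops when $S_n=\sum_{i\le n}\psi(Y_i)$ first leaves $(-a_0,a_1)$, and it decides for $\mathcal H_1$ if $S_N\ge a_1$. The sequential (m)-, (a)-, (h)- and (c)-tests of [1] all have this form. The price of the structure is
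$$\Pi=\liminf_{\alpha\to0}\ \inf_{\text{Wald tests of level }\alpha}\ \max_{j\in\{0,1\}}\frac{K_j\sup_{g\in\mathcal F_j}\mathrm E_gN}{\ln(1/\alpha)}\ \ge1.\tag{4}$$

**Proposition II.1.** *Let $0<\pi<\infty$. Then $\Pi\le\pi$ if and only if there are a score $\psi$ and numbers $T_0,T_1>0$ such that, for all $p\in\mathcal F_0$ and $q\in\mathcal F_1$,*
$$\mathrm E_pe^{\psi/T_1}\le1,\quad \mathrm E_qe^{-\psi/T_0}\le1,\quad
\mathrm E_q\psi\ge\frac{T_1K_1}{\pi},\quad -\mathrm E_p\psi\ge\frac{T_0K_0}{\pi}.\tag{5}$$

*Proof.* Assume (5) and take $a_j=T_j\ln(1/\alpha)$. The maximal inequality for nonnegative supermartingales shows that the test has level $\alpha$. Wald's identity gives $\mathrm E_qN\le(a_1+\max\psi)/\mathrm E_q\psi$, and similarly under $p$. Hence $\Pi\le\pi$.

Conversely, take Wald tests $(\psi_k,a_{0k},a_{1k})$ of levels $\alpha_k\to0$ whose ratios in (4) are at most $\pi+o(1)$. Scale them so that $\max|\psi_k|=1$. A decision for $\mathcal H_j$ then takes at least $a_{jk}$ steps, so $a_{jk}/\ln(1/\alpha_k)$ is bounded. Along a subsequence this ratio tends to some $T_j\ge0$, and $\psi_k\to\psi\ne0$. By Wald's identity,
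$$\mathrm E_q\psi_k\cdot\mathrm E_qN\ge(1-\alpha_k)a_{1k}-\alpha_k(a_{0k}+1).$$
Dividing by $\mathrm E_qN\ge1$ and passing to the limit gives the third inequality in (5). The fourth is symmetric.

Since $f_0,f_1>0$, these two inequalities force $\psi$ to take both signs. If $\psi(y)>0$, an initial run of $\lceil a_{1k}/\psi_k(y)\rceil$ copies of $y$ causes a false alarm. Its probability under $f_0$ is at most $\alpha_k$, so $T_1>0$. Likewise $T_0>0$.

Finally, suppose that $\mathrm E_pe^{\theta\psi}>1$ for some $0<\theta<1/T_1$. For large $k$, the process $e^{\theta S_n}$ is then a submartingale under $p$, bounded up to time $N$. Thus
$$1\le\mathrm E_pe^{\theta S_N}\le\alpha_ke^{\theta(a_{1k}+1)}+e^{-\theta a_{0k}}\to0,$$
a contradiction. Letting $\theta\uparrow1/T_1$ gives the first inequality in (5), and the second is symmetric. ∎

### A. Closest pairs

A positive function $u$ on $\Omega$ is called a *$j$-factor of rate $m$* if
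$$\mathrm E_gu\le1\quad(g\in\mathcal F_{1-j}),\qquad \mathrm E_g\ln u\ge m\quad(g\in\mathcal F_j).$$
In the language of [11], it is an e-variable with worst-case growth rate at least $m$. For $4\le R\le\infty$, define the truncated divergence
$$D_R(q,p)=\sup_{0<r\le R}\{\mathrm E_q\ln r-\mathrm E_pr+1\}=\sum p\,\phi_R(q/p),\qquad
\phi_R(t)=\int_1^t\ln\min\{x,R\}\,\mathrm dx.\tag{6}$$
The supremum is over real functions $r$ on $\Omega$, terms with $p=0$ are understood as limits, and $D_\infty=D$.

Since $\ln x/(1-x^{-1/2})$ is increasing, comparison with $(\sqrt t-1)^2=\int_1^t(1-x^{-1/2})\,\mathrm dx$ gives $\phi_R(t)\le2(\sqrt t-1)^2\ln R$. This yields the standard bound
$$D_R(q,p)\le4H^2(p,q)\ln R,\qquad 4\le R<\infty.\tag{7}$$

The next lemma collects optimality conditions. For $R=\infty$, its extremal properties are known [10], [11], and for uncontaminated balls so is the form (8) [12].

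**Lemma II.2.** *Let $p=(1-\eta_0)g_0+\eta_0\nu_0$ and $q=(1-\eta_1)g_1+\eta_1\nu_1$, with $g_j\in\mathcal G_j$, minimize $D_R(q,p)$ over $\mathcal F_0\times\mathcal F_1$. Then $g_0,g_1>0$. With $r=\min\{q/p,R\}$, the distribution $p$ maximizes $\mathrm E\,r$ over $\mathcal F_0$, and $q$ minimizes $\mathrm E\ln r$ over $\mathcal F_1$. Moreover, for some $\lambda_0,\lambda_1>0$,*
$$\ln\frac{g_0}{f_0}=\varepsilon_0+\frac{r-\mathrm E_{g_0}r}{\lambda_0},\qquad
\ln\frac{g_1}{f_1}=\varepsilon_1-\frac{\ln r-\mathrm E_{g_1}\ln r}{\lambda_1}.\tag{8}$$
*A pair minimizing $H^2$ is also strictly positive.*

*Proof.* The problem is convex in $(g_0,g_1,\nu_0,\nu_1)$ and satisfies Slater's condition. The solution therefore minimizes
$$D_R(q,p)+\sum_j(1-\eta_j)\lambda_j\big(D(g_j,f_j)-\varepsilon_j\big)$$
over $\Xi^4$ for some $\lambda_j\ge0$. If $\lambda_0=0$, the choice $g_0=\nu_0=q$ lowers this expression. Hence $\lambda_0>0$, likewise $\lambda_1>0$, and both constraints are active.

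Suppose that some $g_j$ has a zero, and mix all four distributions with the uniform distribution at weight $t$. The zero contributes a positive multiple of $t\ln t$. By convexity, the other terms increase by at most $O(t)$. This contradicts minimality for small $t$. The same argument applies to $H^2$.

At positive arguments, the partial derivatives of $\sum p\,\phi_R(q/p)$ in $p$ and $q$ are $1-r$ and $\ln r$. First-order optimality gives the extremal properties, and it gives (8) up to additive constants. Averaging under $g_j$ identifies the constants. ∎

**Lemma II.3.** *For each $j$ there is a $j$-factor $r_j$ of rate $K_j$ whose maximum $\bar r_j$ satisfies*
$$\bar r_j\le e^L,\qquad \bar r_j\le8\max\{1,h/\eta_{1-j}\},\qquad K_j\le4h\ln\max\{\bar r_j,8\}.\tag{9}$$

*Proof.* By symmetry take $j=1$. Apply Lemma II.2 with $R=\infty$ and put $r_1=q/p$. This is a nonconstant 1-factor of rate $K_1$.

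Let $A=\{r_1=\bar r_1\}$. By (8), $g_0(A)\ge f_0(A)$ and $g_1(A)\le f_1(A)$. Extremality gives $\nu_0(A)=1$ if $\eta_0>0$, and $\nu_1(A)=0$ if $\eta_1>0$. Thus $p(A)\ge\max\{f_0(A),\eta_0\}$ and $q(A)\le f_1(A)$. It follows that $\bar r_1=q(A)/p(A)\le e^L$.

For the third bound, insert $r_1$ in (6) at a pair minimizing $H^2$, and use (7). Finally, if $\bar r_1\ge8$, then
$$4h\ln\bar r_1\ge K_1\ge p(A)\phi_\infty(\bar r_1)\ge\tfrac12\eta_0\bar r_1\ln\bar r_1,$$
which gives the second bound. ∎

*Remark II.1.* Decide for $\mathcal H_j$ as soon as $\sum_{i\le n}\ln r_j(Y_i)\ge\ln(1/\alpha)$, breaking ties arbitrarily. This is a two-sum test as in [9]. It has level $\alpha$, and $\mathrm E N\le(\ln(1/\alpha)+L)/K_j$ on $\mathcal F_j$. The benchmark in (4) is therefore attainable.

### B. Combining factors

A *certificate* with profile $(T_0,T_1;\,m_0,m_1;\,\delta)$, where $T_j>0$, is a pair of functions $\varphi_0,\varphi_1$ such that $e^{\varphi_j/T_j}$ is a $j$-factor of rate $m_j/T_j$ and $\varphi_0+\varphi_1\ge-\delta$ pointwise.

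**Lemma II.4.** *Certificates can be added and multiplied by positive numbers, and their profiles transform linearly. If $\delta\le0$ and $m_0,m_1>0$, then*
$$\Pi\le2\max_j\,T_jK_j/m_j.\tag{10}$$
*With $L_j=\max\{1,\ln\bar r_j\}$, there are certificates with the profiles*
$$(1,\,1;\ h,\,h;\ -h),\tag{11}$$
$$(12L_1,\,1;\ K_1/2,\,K_1/2;\ -K_1/2).\tag{12}$$
*Furthermore, $\Pi\le804$ if $h\ge1/144$.*

*Proof.* Additivity follows from Hölder's inequality. If $\delta\le0$, the score $\psi=(\varphi_1-\varphi_0)/2$ lies between $-\varphi_0$ and $\varphi_1$. By Jensen's inequality, $\mathrm E\varphi_j\le0$ on $\mathcal F_{1-j}$. Hence $\mathrm E_q\psi\ge m_1/2$ and $-\mathrm E_p\psi\ge m_0/2$, and (10) follows from Proposition II.1.

Profile (11) is the Hellinger construction [15], [16]. Let $(p^*,q^*)$ minimize $H^2$ and put $\chi=\frac12\ln(q^*/p^*)$. First-order optimality gives $\mathrm E e^{\chi}\le1-h$ on $\mathcal F_0$ and $\mathrm Ee^{-\chi}\le1-h$ on $\mathcal F_1$. Take $\varphi_1=h+\chi$ and $\varphi_0=h-\chi$.

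For (12), put $\xi=\ln r_1$, $T_0=12L_1$ and
$$\varphi_1=\ln\frac{1+r_1}{2}=\frac\xi2+\ln\cosh\frac\xi2,\qquad \varphi_0=\frac{K_1}2-\varphi_1.$$
Then $e^{\varphi_1}$ is a 1-factor of rate $K_1/2$, and $\mathrm E\varphi_0\ge K_1/2$ on $\mathcal F_0$. Since $|\varphi_1|\le\min\{|\xi|,L_1\}$ and $\ln\cosh x\ge\frac13\min\{x^2,|x|\}$, one has $\varphi_1^2\le T_0\ln\cosh(\xi/2)$. Therefore
$$e^{-\varphi_1/T_0}\le1-\frac{\varphi_1}{T_0}+\frac{\varphi_1^2}{T_0^2}\le1-\frac{\xi}{2T_0}.$$
On $\mathcal F_1$ the right side has mean at most $e^{-K_1/(2T_0)}$. Hence $\mathrm Ee^{\varphi_0/T_0}\le1$ there, as required.

Finally, the functions $\ln((1+r_j)/2)$ have the profile $(1,1;K_0/2,K_1/2;2\ln2)$. If $h\ge1/144$, add 200 times (11) and apply (10). ∎

## III. Sequential Detection for Modeling Errors

In this section $\eta_0=\eta_1=0$. Nearly optimal factors for the two directions can be merged into one score if some product of their positive powers is at least one everywhere. The following theorem shows that KL balls admit such factors. The truncation levels are needed for Section IV. Fix
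$$M=500,\qquad c=10^{-4}M^{-2}.$$

**Theorem III.1.** *Suppose that the disjoint balls $\mathcal G_0,\mathcal G_1$ contain a pair with $H^2\le1/16$. Let $R_0,R_1\in[M,\infty]$ and*
$$k_j=\min\{D_{R_j}(g_j,g_{1-j}):\ g_0\in\mathcal G_0,\ g_1\in\mathcal G_1\}.$$
*Then there are $j$-factors $u_j$ of rates $ck_j$ and a number $\theta>0$ such that*
$$\tfrac12\le u_j\le2R_j,\qquad u_0u_1^\theta\ge1\quad\text{on }\Omega.\tag{13}$$

*Proof.* First, the two optimal factors are written as functions of a common variable. One of them is then modified, and the product inequality is checked pointwise. Put
$$\tilde f_j=e^{\varepsilon_j}f_j,\qquad w=\ln(\tilde f_1/\tilde f_0).$$
By Gibbs' inequality, every function $V$ satisfies
$$\mathrm E_gV\le\ln\sum\tilde f_1e^V,\qquad g\in\mathcal G_1.\tag{14}$$

### A. Normalization stage

Take $p,q,r$ from Lemma II.2 with $R=R_1$. Let $\rho=\mathrm E_pr\le1$ and $k=\mathrm E_q\ln r$, so that $k_1=k+1-\rho$.

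If $R_1=\infty$, then $\rho=1$. Otherwise, (6) and (7) give
$$\tfrac12\,q(\{q>R_1p\})\ln R_1\le k_1\le\tfrac14\ln R_1,$$
and so $1-\rho\le q(\{q>R_1p\})\le1/2$. Hence $s_1=r/\rho$ is a 1-factor of rate $k-\ln\rho\ge k_1$, with $r\le s_1\le2R_1$.

Since $qr^{-1/2}=\max\{\sqrt{pq},q/\sqrt{R_1}\}\le(p+q)/2$, one has $\mathrm E_qr^{-1/2}\le1$. In particular $k\ge0$.

By (8), $w=\Gamma(\ln r)$ wherever $r<R_1$, where
$$\Gamma(\xi)=\frac{e^\xi-\rho}{\lambda_0}+\xi+\frac{\xi-k}{\lambda_1}.\tag{15}$$
The function $\Gamma$ is an increasing bijection of $\mathbb R$, and $\Gamma(\ln\rho)\le0\le\Gamma(k/(1+\lambda_1))$. Its zero $\xi_0$ therefore lies between these two arguments. Put
$$z_1=re^{-\xi_0}\le s_1,\qquad \beta=\frac12+\frac1{\lambda_1}.$$
Since $\beta\xi_0\le k/\lambda_1$, equation (8) gives
$$\sum\tilde f_1z_1^{-\beta}\le\mathrm E_qr^{-1/2}\le1.\tag{16}$$
It also gives $\sum\tilde f_0\exp\{(\rho/\lambda_0)(s_1-1)\}=1$.

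Wherever $s_1<M$, one has $z_1=Z_1(w)$ with $Z_1(x)=\exp(\Gamma^{-1}(x)-\xi_0)$. The function $Z_1$ is log-concave because $\Gamma$ is convex. It is convex because $r\mapsto\Gamma(\ln r)$ is concave. Moreover, $Z_1(0)=1$ and $\sigma_1:=Z_1'(0)>0$.

Interchanging the hypotheses gives a 0-factor $s_0\le2R_0$ of rate $k_0$ and a number $\gamma>0$ with
$$\sum\tilde f_1e^{\gamma(s_0-1)}=1.\tag{17}$$
It also gives a function $z_0\le s_0$ which equals $Z_0(-w)$ wherever $s_0<M$. Here $Z_0$ is convex and log-concave, $Z_0(0)=1$ and $\sigma_0:=Z_0'(0)>0$. The theorem is symmetric in the hypotheses, so assume that $\tau:=\sigma_0/\sigma_1\le1$.

### B. Construction stage

Let $\kappa=\beta/(\beta+\gamma)$ and $\theta=\tau+\kappa\le2$. For $x\in\mathbb R$ and $s>0$, define
$$\begin{aligned}\Lambda(x,s)&=\kappa(s-1)+\frac2{\beta+\gamma}\ln\frac{e^{-\beta x}+e^{\gamma(s-1)}}2\\
&=s-1-\kappa x+\frac2{\beta+\gamma}\ln\cosh\frac{\beta x+\gamma(s-1)}2.\end{aligned}\tag{18}$$
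This function is jointly convex, decreasing in $x$ and increasing in $s$. Since $\beta\ge1/2$, one has $2\ln2/(\beta+\gamma)\le3\kappa$. Dropping the last term of the second line, or either exponential of the first, gives
$$\Lambda(x,s)\ge\max\{s-1-\kappa x,\ \ s-4,\ \ -\kappa(2x+4)\}.\tag{19}$$
With $\Lambda^*=\Lambda(\ln z_1,s_0)$, set
$$u_1=1+c(s_1-1),\qquad u_0=\min\{1+c\Lambda^*,\,2R_0\}.$$
Then $1/2\le u_j\le2R_j$. Concavity gives $\ln u_1\ge c\ln s_1$, so $u_1$ is a 1-factor of rate $ck_1$. By (14), (16), (17) and $\mathrm E_gs_0\le1$, one has $\mathrm E_g\Lambda^*\le0$ for $g\in\mathcal G_1$. Hence $\mathrm E_gu_0\le1$ on $\mathcal G_1$.

To find the rate of $u_0$, put $\zeta=\min\{\kappa\ln z_1,3\}$. By (19),
$$1+c\Lambda^*\ge cs_0+4c(1-\zeta/4)+(1-5c).$$
For $\zeta\le3$ the function $e^\zeta(1-\zeta/4)$ is increasing and equals one at zero. Differentiation therefore shows that $4\ln(1-\zeta/4)\ge1-e^\zeta$. Also $e^\zeta-1\le z_1^\kappa-1\le\kappa(z_1-1)$. Concavity of the logarithm now gives
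$$\ln u_0\ge c\ln s_0+c\kappa(1-z_1).$$
This also holds where $u_0=2R_0$, because $s_0\le2R_0$ and $c$ is small. On $\mathcal G_0$ one has $\mathrm Ez_1\le\mathrm Es_1\le1$. Hence $u_0$ has rate $ck_0$.

### C. Comparison stage

Since $2R_0u_1^\theta\ge1$, it remains to prove that $(1+c\Lambda^*)u_1^\theta\ge1$ at each point of $\Omega$.

*Case 1: $s_0\ge M$.* By (19), the product is at least $(1+496c)(1-c)^2\ge1$.

*Case 2: $s_1\ge M$.* By (19), $\Lambda^*\ge-\min\{4,\kappa(2\ln s_1+4)\}$. Hence $\ln(1+c\Lambda^*)\ge-c\kappa(4\ln s_1+8)$. Concavity and $\ln500>2+2\ln8$ give
$$\ln u_1\ge8c\ln(s_1/8)\ge c(4\ln s_1+8).$$
The claim follows from $\theta\ge\kappa$.

*Case 3: $s_0,s_1<M$.* Define $A(t)=Z_1(t/\sigma_1)$ and $B(t)=Z_0(-t/\sigma_1)$ for $t\in\mathbb R$. Convexity and log-concavity give
$$1+t\le A(t)\le e^t,\qquad 1-\tau t\le B(t)\le e^{-\tau t}.\tag{20}$$
The function $J=\theta(A-1)+\Lambda(\ln A,B)$ is convex and vanishes at zero. By (18),
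$$J=\kappa(A-1-\ln A)+\big[\tau(A-1)+B-1\big]+\frac2{\beta+\gamma}\ln\cosh\frac{\beta\ln A+\gamma(B-1)}2,\tag{21}$$
and all three terms are nonnegative.

Let $|t|\le1/2$. Then (20) gives $|t|/2\le|\ln A|\le2|t|$ and $|B-1|\ge\tau|t|/2$. If $\tau\le16\kappa$, the first term of (21) is at least
$$\kappa(\ln A)^2/3\ge\kappa t^2/12\ge\theta t^2/204.$$
If $\tau>16\kappa$, then $\kappa<1/16$ and $m:=(\beta+\gamma)\tau/8=\beta\tau/(8\kappa)\ge1$. The argument of $\cosh$ in (21) then has magnitude at least
$$\frac{\beta+\gamma}2\Big(\frac{15}{32}-\frac18\Big)\tau|t|\ge m|t|.$$
Since $\ln\cosh(mt)\ge m\ln\cosh t$, the third term is at least $\frac\tau4\ln\cosh t\ge\tau t^2/12\ge\theta t^2/204$. In both cases, convexity extends the estimate to
$$J(t)\ge\theta\min\{t^2,1\}/816,\qquad t\in\mathbb R.\tag{22}$$

At the point under consideration, put $t=\sigma_1w$ and $d=z_1-1=A(t)-1$. By (20) and $0<z_1<M$, one has $|d|\le M\min\{|t|,1\}$. Thus (22) gives $J(t)\ge9c\theta d^2$, and so
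$$\Lambda^*\ge\Lambda(\ln z_1,z_0)\ge-\theta(d-9cd^2).$$
Now use $u_1\ge1+cd$, $|d-9cd^2|\le2|d|$, $\theta\le2$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. They give
$$\ln u_1+\frac1\theta\ln(1+c\Lambda^*)\ge(cd-c^2d^2)-c(d-9cd^2)-8c^2d^2=0.$$
This completes the proof. ∎

### D. The price for relative entropy balls

**Corollary III.2.** *If $\eta_0=\eta_1=0$, then $\Pi\le2/c$. If in addition $f_1/f_0$ takes at least three values, then $\Pi>1$.*

*Proof.* For $h\ge1/144$, use Lemma II.4. Otherwise apply Theorem III.1 with $R_0=R_1=\infty$. The pair $(\ln u_0,\theta\ln u_1)$ has the profile $(1,\theta;cK_0,c\theta K_1;0)$, and (10) gives the upper bound.

Suppose that $\Pi=1$. By Proposition II.1, $u=e^{\psi/T_1}$ is a 1-factor of rate $K_1$. For the pair with $r_1=q/p$, this gives $\mathrm E_q\ln(u/r_1)\ge0$ and $\mathrm E_q(u/r_1)\le1$. Hence $u=r_1$. In the same way $e^{-\psi/T_0}=r_0$, so $T_0\ln r_0+T_1\ln r_1=0$ on $\Omega$.

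For $R=\infty$, the representation (15) holds everywhere and needs no condition on $h$. It shows that $\ln r_0$ and $\ln r_1$ are strictly concave functions of $w$. Their positive combination has at most two zeros, so $w$ takes at most two values. ∎

*Remark III.1.* In [1, Sec. V], a pair is required to be least favorable for both the error probabilities and the expected sample sizes of its own SPRT, at all thresholds. A strictly positive pair with this property would give $\Pi=1$. For KL balls with at least three likelihood ratio values, the requirement thus fails for every such pair, not only for the two examined in [1].

*Remark III.2.* The bound $\Pi\le2/c$ extends to disjoint KL balls on any measurable space, provided that the nominal laws are equivalent and $K_0,K_1<\infty$. This covers the Gaussian nominals of [1]. Indeed, a finite partition maps each ball onto the ball around the quantized nominal law. The balls are weakly compact in $L^1$, and $D$ is the directed supremum of its quantized versions, which are weakly lower semicontinuous. The quantized minima therefore increase to $K_0$ and $K_1$, and the corollary can be applied to fine partitions.

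## IV. Sequential Detection for the Composite Uncertainty Model

### A. Lower bound

**Theorem IV.1.** *For every real $n\ge100$ there is a model (1) on four letters with*
$$L\le2n^2,\qquad \ell\le n^2,\qquad \Pi\ge n/108.$$
*The parameters $\varepsilon_0,\varepsilon_1,\eta_0,\eta_1$ are positive and can be made arbitrarily small.*

The obstruction is that the drift of a single sum is linear in the distribution. It is expressed by the following lemma.

**Lemma IV.2.** *Let $p,p'\in\mathcal F_0$ and $q,q'\in\mathcal F_1$. If $b,b'\in\Xi$ and $t>0$ satisfy $b-b'=t(q-p)$, then*
$$\Pi\ge t\min\Big\{\frac{K_1}{D(b,p')},\ \frac{K_0}{D(b',q')}\Big\}.$$

*Proof.* Take $\psi,T_0,T_1$ from Proposition II.1 with $\pi=\Pi$. By (5) and Gibbs' inequality,
$$\frac{t(T_1K_1+T_0K_0)}{\Pi}\le t(\mathrm E_q\psi-\mathrm E_p\psi)=\mathrm E_b\psi-\mathrm E_{b'}\psi\le T_1D(b,p')+T_0D(b',q').$$
The assertion follows. ∎

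*Proof of Theorem IV.1.* Let $v=n^2$, $0<\mu\le e^{-2v}$ and $\Omega=\{0,1,2,3\}$. Write
$$[x_1,x_2,x_3]=\big(1-\mu(x_1+x_2+x_3),\ \mu x_1,\ \mu x_2,\ \mu x_3\big),$$
and let $\delta_y$ be the point mass at $y$. The null hypothesis is specified by
$$p=[\tfrac14,\tfrac2n,0],\quad \eta_0=\mu e^{-v},\quad f_0=(1-\eta_0)p+\eta_0\delta_3,\quad \varepsilon_0=-\ln(1-\eta_0).$$
The alternative is specified by
$$\tilde f_1=(e^{-8\mu},\,\mu e^8,\,\mu e^{-v},\,\mu e^v),\quad \varepsilon_1=\ln\sum\tilde f_1,\quad f_1=e^{-\varepsilon_1}\tilde f_1,\quad \eta_1=\mu/n.$$
Here $0<\varepsilon_1\le2\mu e^v$, so all four robustness parameters tend to zero with $\mu$. Comparing the four letters gives $L\le2v$, and $\ell=v-\ln n$.

In this model, a modeling error can replace the moderately informative letter 1 by a small amount of the highly informative letter 3. Independently, outliers can supply half of the null probability of letter 2.

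*Members of the classes.* Since $D(p,f_0)=\varepsilon_0$, one has $p\in\mathcal F_0$. A distribution $g$ lies in $\mathcal G_1$ exactly when $\sum g\ln(g/\tilde f_1)\le0$, and letter 0 contributes at most $8\mu$ to this sum. Hence $[x,0,0]\in\mathcal G_1$ for $1\le x\le2$, and $[0,0,x]\in\mathcal G_1$ for $8/v\le x\le1$. Contamination by $\delta_2$ shows that
$$q=[1,\tfrac1n,0]\in\mathcal F_1,\qquad q'=[0,\tfrac1n,\tfrac8v]\in\mathcal F_1.$$

*Separation of the classes.* By the triangle inequality, every $[x_1,x_2,x_3]\in\mathcal F_0$ is within Hellinger distance $3\sqrt{\eta_0}$ of $p$. Consequently,
$$|x_1-\tfrac14|,\ \ |x_2-\tfrac2n|,\ \ x_3\ \le\ 6e^{-v/2}.\tag{23}$$
For $V=(0,-8,v,-v)$, inequality (14) gives
$$\mathrm E_gV\le\ln(e^{-8\mu}+3\mu)\le-4\mu,\qquad g\in\mathcal G_1.\tag{24}$$

First take $r=(1,2,1,2^{v/8})$, so that $\ln r\ge\max\{0,-V(\ln2)/8\}$. By (24) and (23),
$$\mathrm E\ln r\ge(1-\eta_1)\frac{\mu\ln2}2\ge0.34\mu\ \text{ on }\mathcal F_1,\qquad
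\mathrm E\,r-1\le0.251\mu\ \text{ on }\mathcal F_0.$$
Next take $r=1+V/(2v)=(1,1-4/v,3/2,1/2)$. By (24), $\mathrm E\,r-1\le\eta_1/2=\mu/(2n)$ on $\mathcal F_1$. By (23),
$$\mathrm E\ln r=\mu\big(x_1\ln(1-4/v)+x_2\ln\tfrac32-x_3\ln2\big)\ge0.79\mu/n\ \text{ on }\mathcal F_0.$$
Inserting these two functions in (6) shows that the classes are disjoint and that
$$K_1\ge\mu/12,\qquad K_0\ge\mu/(4n).$$

*The obstruction.* Let $b=[\frac14,\frac2{3n},0]$ and $b'=[0,\frac1n,0]$. Then $b-b'=\frac13(q-p)$. In $D(b,p)$ and $D(b',q')$, only letter 0 contributes a positive term. Thus
$$D(b,p)\le\frac{4\mu}{3n\,p(0)}\le\frac{2\mu}n,\qquad D(b',q')\le\frac{8\mu}{v\,q'(0)}\le\frac{9\mu}{n^2}.$$
Lemma IV.2 with $p'=p$ gives $\Pi\ge\frac13\min\{n/24,\,n/36\}=n/108$. ∎

### B. Matching upper bound

**Theorem IV.3.** *There is an absolute constant $C$ such that every model (1) with disjoint classes on a finite alphabet satisfies*
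$$\Pi\le C\sqrt{1+\min\{L,\ell\}}.$$

*Proof.* By Lemma II.4, assume that $h<1/144$. Put $\eta=\max\{\eta_0,\eta_1\}$ and $\omega=\min\{h,\sqrt{\eta h}\}$. By (9), $L_j\le1+L$, and for $\eta>0$ also $L_j\le3+\ell+\ln^+(h/\eta)$. Since $\sqrt x\ln(1/x)\le1$ on $(0,1]$,
$$L_j\omega/h\le4+\min\{L,\ell\},\qquad j\in\{0,1\}.\tag{25}$$
This is trivially true for $\eta=0$. It will be shown that, after possibly interchanging the hypotheses,
$$\Pi\le C'\Big(1+\min\Big\{\frac{K_1}h,\ \frac{L_1\omega}{K_1}\Big\}\Big)\tag{26}$$
with an absolute constant $C'$. The minimum is at most $\sqrt{L_1\omega/h}$, so (25) and (26) prove the theorem.

*Case 1: $\eta\ge h$.* Say $\eta_1\ge h$. Then $\omega=h$, and (9) gives $K_0\le9h$. Profile (11) yields $\Pi\le2\max\{9,K_1/h\}$. Profile (12) yields $\Pi\le2\max\{2,216L_1h/K_1\}$. Together they give (26).

*Case 2: $\eta<h$.* Removing the contamination from a pair that minimizes $H^2$ gives a pair in $\mathcal G_0\times\mathcal G_1$ at Hellinger distance at most $\sqrt h+2\sqrt\eta\le1/4$. Apply Theorem III.1 to the two balls with
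$$R_j=M\sqrt{h/\eta_{1-j}}\in[M,\infty].$$
By (9), $\sqrt{r_j}\le R_j$. As $\sqrt{r_j}$ is a $j$-factor of rate $K_j/2$, formula (6) gives $k_j\ge K_j/2$.

The bounds $1/2\le u_j\le2R_j$ control the effect of the outliers:
$$\mathrm Eu_j\le1+2M\omega\ \text{ on }\mathcal F_{1-j},\qquad
\mathrm E\ln u_j\ge cK_j/4-\omega\ \text{ on }\mathcal F_j.$$
After interchanging the hypotheses if necessary, (13) reads $u_0^Tu_1\ge1$ with some $T\ge1$. The functions $\varphi_0=T(\ln u_0-2M\omega)$ and $\varphi_1=\ln u_1-2M\omega$ then form a certificate for $\mathcal F_0,\mathcal F_1$ with the profile
$$\big(T,\,1;\ \ cTK_0/4-\delta,\ cK_1/4-\delta;\ \ \delta\big),\qquad \delta=4MT\omega.\tag{27}$$
The defect $\delta$ can be removed in two ways.

First, add $5MT$ times (11) to (27). Since $\omega\le h$, the result has a nonpositive last entry, $T_0,T_1\le6MT$, $m_0\ge cTK_0/4$ and $m_1\ge MTh$. By (10),
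$$\Pi\le2\max\{24M/c,\ 6K_1/h\}.$$

Second, add $x=4\delta/K_1$ times (12) to (27). The result has a nonpositive last entry, $T_0=T+12L_1x$, $T_1=1+x$, $m_0\ge cTK_0/4$ and $m_1=(c+x)K_1/4$. By (10),
$$\Pi\le\frac8c\Big(1+192M\frac{L_1\omega}{K_1}\Big).$$
These two bounds give (26). ∎

**Corollary IV.4.** *Let $0<L^*<\infty$ and $0\le\ell^*\le\infty$. The supremum of $\Pi$ over all finite-alphabet models (1) with disjoint classes, $L\le L^*$ and $\ell\le\ell^*$ lies between two positive absolute multiples of $\sqrt{1+\min\{L^*,\ell^*\}}$. In particular, $\Pi$ is uniformly bounded when $\eta_0=\eta_1$.*

*Proof.* The upper bound is Theorem IV.3. If $\min\{L^*,\ell^*\}\ge2\cdot10^4$, apply Theorem IV.1 with $2n^2=\min\{L^*,\ell^*\}$. Otherwise use $\Pi\ge1$. ∎

### C. Other uncertainty classes

The upper bounds above do not follow from convexity alone. The proofs of Proposition II.1, Lemma IV.2, (10) and (11) apply unchanged to any two disjoint compact convex classes of strictly positive distributions. For such classes the worst price is linear in the log-likelihood ratio bound.

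**Proposition IV.5.** *Consider disjoint compact convex classes of strictly positive distributions on a finite alphabet, with $|\ln(q/p)|\le n$ for all $p\in\mathcal F_0$ and $q\in\mathcal F_1$. The largest possible $\Pi$ is of order $n$ as $n\to\infty$.*

*Proof.* For $n\ge2$, inequality (7) with $R=e^n$ gives $K_j\le4nh$. Hence $\Pi\le8n$ by (10) and (11).

For the converse, put $\zeta=e^{-n}$ and $m=1-1/n-\zeta$. Let $\mathcal F_1$ be the segment between
$$q=\big(\zeta,\tfrac14(1-2\zeta),\tfrac34(1-2\zeta),\zeta\big),\qquad q'=\big(\zeta,\tfrac58m,\tfrac38m,\tfrac1n\big).$$
Obtain $p,p'$ and $\mathcal F_0$ by reversing the order of the letters. For large $n$, all probabilities are at least $e^{-n}$.

Consider a member of $\mathcal F_1$. If it puts weight at least $1/6$ on $q'$, its last coordinate is at least $1/(6n)$, against $e^{-n}$ on $\mathcal F_0$. Its divergence from every member of $\mathcal F_0$ is then at least $1/6-o(1)$. Otherwise its third coordinate is at least $11/16-o(1)$, against at most $5/8$ on $\mathcal F_0$, and Pinsker's inequality applies. Hence $K_0=K_1\ge1/128-o(1)$.

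Take $b=(0,\frac38,\frac58,0)$ and let $b'$ be its reversal. Then $b-b'=t(q-p)$ with $t\ge1/2$, and $D(b,p')=D(b',q')=-\ln m\sim1/n$. Lemma IV.2 gives $\Pi\ge(1-o(1))\,n/256$. ∎

## V. Conclusion

The extent to which the robust sequential tests of [1] can be improved by a different score has been determined up to absolute constants, on finite alphabets and for vanishing error probabilities. For modeling errors alone, a suitable score is always within a constant factor of the optimum, but it is not exactly optimal once the nominal likelihood ratio takes three values. When outliers are added at very unequal levels, every score can lose a factor of order $\sqrt L$, and this order is the worst possible. A second running sum removes the loss. Table I summarizes the results. The best constant for KL balls and the price of tests with time-varying thresholds are not determined here.

**Table I. Worst-case price of a Wald test on finite alphabets**

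| Uncertainty model | Largest $\Pi$ | Source |
|---|---|---|
| Outliers only | $1$ | [4], [5] |
| KL balls only | Bounded, greater than $1$ | Corollary III.2 |
| Composite, $\eta_0=\eta_1$ | Bounded | Theorem IV.3 |
| Composite, general | Order $\sqrt{1+\min\{L,\ell\}}$ | Corollary IV.4 |
| Convex classes, all log-ratios at most $n$ | Order $n$ | Proposition IV.5 |
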